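# Causal Inference at Untested Coverage Levels Under Contagion

Claude

*Autonomous unpublished manuscript*

Two-stage randomized trials estimate the direct, indirect, total, and overall effects of vaccination at the coverage levels that were assigned. If groups are large and interference is unrestricted, they say nothing about other levels. We show that two assumptions change this. The first is that infection travels along chains within independent groups, on an arbitrary unknown network, and that neither later infection nor vaccination makes a person transmit sooner. The second is that unvaccinated persons have independent risks, of at least a known $\epsilon>0$, of infection from outside at the outset. A trial with $N$ groups, whose coverage varies only inside a given interval, can then estimate all four effects at any coverage below 1, including no vaccination. The mean squared error is $O(N^{-\omega})$, uniformly in the network and the group sizes. The exponent $\omega$ is explicit, and no trial confined to the interval attains a larger one. It is small when $\epsilon$ is small, and uniformly consistent extrapolation is impossible when $\epsilon=0$. We also treat targeted strategies, individually randomized trials, and the probability of a small outbreak.

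KEY WORDS: Extrapolation; Harmonic measure; Herd immunity; Minimax rate; Positivity; Two-stage randomization.

## 1. INTRODUCTION

### 1.1 Background and Outline

The effect of a vaccination program depends on how many people it reaches. Building on Halloran and Struchiner (1991), Hudgens and Halloran (2008) defined direct, indirect, total, and overall effects of allocation strategies. They showed that these effects can be estimated without bias by randomizing groups to strategies and then individuals to treatments. No model of transmission is needed, but each strategy of interest must be assigned to some groups. In particular, they noted that without further assumptions, effects relative to no intervention are not identifiable unless some groups go without it.

Often the strategy of interest is not assigned. Supply may limit coverage during a trial, and leaving whole communities untreated may be unacceptable. Later work developed weighting estimators (Tchetgen Tchetgen and VanderWeele 2012), large-sample inference (Liu and Hudgens 2014), and the choice of coverage levels (Baird, Bohren, McIntosh, and Özler 2018). Weighting from one coverage to another, however, has a worst-case variance exponential in the group size. Hu, Li, and Wager (2022) judged nonparametric prediction from 30% to 50% coverage unlikely to be possible without a transmission model or different data. Existing methods of extrapolation without network data restrict the interference, for example to interactions of bounded order (Cortez, Eichhorn, and Yu 2022) or to a random interference matrix (Shirani and Bayati 2024). Epidemics on general networks satisfy neither restriction. Recent minimax theory (Kandiros, Harshaw, and Sävje 2026; Karwa and Airoldi 2026) concerns outcomes that are otherwise unrestricted given a network or an exposure mapping.

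This article determines how far a trial can be extrapolated when interference is known to be contagion and the network is unknown. Section 2 states two assumptions, one on transmission and one on the risk of infection from outside. Section 3 shows that they make the average potential outcomes bounded analytic functions of coverage, on a region that depends on neither the network nor the group size. Section 4 contains the main result, the exact exponent of the minimax risk at untested coverage levels, and three further results:

- For fixed accuracy, all strategies that target $p$ subgroups with probabilities bounded away from 1 can be evaluated together, using a number of groups polynomial in $p$.
- An individually randomized trial can evaluate any one strategy with probabilities bounded away from 1, to fixed accuracy, using a number of groups polynomial in the group size.
- With no outside risk, the probability of at most a fixed number of cases can still be extrapolated, provided vaccination does not hasten infection.

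Section 5 gives numerical values, and the Appendix contains the proofs.

Several tools are borrowed. Tracing infection backward is the susceptibility set construction (Ball and Neal 2002). Outside risk acts as the external field of percolation theory (Aizenman and Barsky 1987), where analyticity is classically obtained by summing over clusters (Kesten 1981). Fractional-power rates are familiar in analytic continuation (Demanet and Townsend 2019; Trefethen 2020). The duality behind our estimator follows Donoho (1994), and Polyanskiy, Suresh, and Wu (2017) combined such duality with complex analysis in another estimation problem. To our knowledge, the causal results are new, as is the construction showing that epidemics are as hard to extrapolate as arbitrary bounded analytic functions on the region of Section 3.

### 1.2 Motivating Example

Hudgens and Halloran (2008) illustrated their methods with a hypothetical cholera vaccine trial, modeled on Ali et al. (2005), with coverage levels of 30% and 50%. Suppose any coverage in that range may be assigned, and a health ministry wants to compare two-thirds coverage with no vaccination. In a group of 1,000 people vaccinated independently with probability one half, the chance that two-thirds or more are vaccinated is below $10^{-24}$. No feasible trial will observe such a group.

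Knowing that the disease is contagious is not enough, because the network may have a sharp threshold between 50% and two-thirds coverage that leaves no trace in the data. Outside infection limits such thresholds. If many unvaccinated people could pass infection to someone, then one of them is probably infected from outside, and the rest of the network is irrelevant to that person.

## 2. PRELIMINARIES

### 2.1 Potential Outcomes

There are $N$ groups, and group $i$ has $n_i$ members. Let $Y_{ij}(\mathbf z_i)$ indicate infection of member $j$ during the follow-up period $[0,1]$ when the group receives treatments $\mathbf z_i\in\{0,1\}^{n_i}$, where 1 denotes vaccine. Potential outcomes are random. They are independent across groups and independent of the randomization. Different groups may have different distributions. We omit $i$ when discussing one group.

Let $e_k(z)\in[0,\infty]$ be the time at which member $k$, under treatment $z$, would be infected from outside. Let $g_{kl}(t;z,z')\in[t,\infty]$ be the time at which $k$, if infected at $t$, would first pass infection to $l$ when their treatments are $z$ and $z'$. A *chain* is a sequence $k_0,\ldots,k_r$ of distinct members, with $r\ge0$. Its arrival time is found by applying the functions $g$ along the chain to a starting time. The starting time is $e_{k_0}(z_{k_0})$ unless stated otherwise.

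*Assumption 1 (Contagion).* The infection time of each member is the earliest arrival time of a chain ending at that member. Each $g_{kl}(t;z,z')$ is nondecreasing in $t$ and in $z$.

*Assumption 2 (Outside risk).* For every set $A$ of members,
$$\Pr\{e_k(0)>0\text{ for all }k\in A\mid g\}\le(1-\epsilon)^{|A|},$$
where $g$ denotes all the transmission functions of the group.

Assumption 1 places no restriction on degrees, clustering, the reproduction number, or dependence among contacts. The vaccine may act on susceptibility, infectiousness, or both, and differently in each person. Epidemics with arbitrary latent and infectious periods followed by immunity are included by taking $g_{kl}(t;z,z')=t+d_{kl}(z,z')$, with $d_{kl}$ nondecreasing in $z$ and infinite when there is no transmission.

Assumption 2 holds if, given $g$, unvaccinated members are infected at the outset independently with probabilities at least $\epsilon$. If the outcome is infection at any point in a completed outbreak of the kind just described, timing is irrelevant and all finite times and delays can be set to 0. Then $\epsilon$ is a lower bound on the community probability of infection of Longini and Koopman (1982). We take $\epsilon$ as known and write $\lambda=1-\epsilon$. For $\epsilon=0$ the assumption is vacuous.

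### 2.2 Treatment Assignment Mechanisms

A *strategy* $\boldsymbol\pi=(\pi_{ij})$ vaccinates individuals independently with probabilities $\pi_{ij}$. When these all equal $\alpha$, we call $\alpha$ the coverage.

Fix $0<a<b<1$ and let $\eta=\min(a,1-b)$. A trial is *confined to* $[a,b]$ if each group in turn is assigned a coverage $\alpha_i\in[a,b]$, by a rule that may be random and may use data from earlier groups. Members are then vaccinated either independently with probability $\alpha_i$ or by choosing $\lfloor n_i\alpha_i\rfloor$ of them at random. Our lower bounds apply to all such trials, even if infection times are recorded. Our upper bounds use independent coverages and independent vaccination, and they do not use infection times. The network is never observed.

## 3. CAUSAL ESTIMANDS

### 3.1 Average Potential Outcomes and Causal Effects

Let $\overline Y_{ij}(z;\boldsymbol\pi)$ be the probability that member $j$ of group $i$ is infected when given treatment $z$ while the others follow $\boldsymbol\pi$. Let $\overline Y_{ij}(\boldsymbol\pi)$ be that probability when $j$ also follows $\boldsymbol\pi$. Averaging within groups and then across groups gives $\overline Y(z;\boldsymbol\pi)$ and $\overline Y(\boldsymbol\pi)$. For coverages $\phi$ and $\psi$, the direct, indirect, total, and overall effects are
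$$\begin{aligned}
\overline{CE}^D(\psi)&=\overline Y(0;\psi)-\overline Y(1;\psi),&
\overline{CE}^I(\phi,\psi)&=\overline Y(0;\phi)-\overline Y(0;\psi),\\
\overline{CE}^T(\phi,\psi)&=\overline Y(0;\phi)-\overline Y(1;\psi),&
\overline{CE}^O(\phi,\psi)&=\overline Y(\phi)-\overline Y(\psi).
\end{aligned}$$

An *escape probability* $H(\boldsymbol\pi)$ is any of $1-\overline Y(0;\boldsymbol\pi)$, $1-\overline Y(1;\boldsymbol\pi)$, and $1-\overline Y(\boldsymbol\pi)$. Each effect has the form
$$\Delta=H_2(\psi)-H_1(\phi)\tag{1}$$
for two escape probabilities. We set $\phi=\psi$ for the direct effect and assume $\phi\ne\psi$ for the others.

### 3.2 Dependence on Coverage

An escape probability is a polynomial in the $\pi_{ij}$, so it can be evaluated at complex arguments. Its degree may be as large as the group size. Define the convex set
$$\Omega_\epsilon=\{w\in\mathbb C:\ |w|+\lambda|1-w|<1\}.$$
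It contains $[0,1)$ when $\epsilon>0$, and it is empty when $\epsilon=0$.

*Theorem 1.* Under Assumptions 1 and 2, every escape probability satisfies $|H(\mathbf w)|\le1$ whenever all $w_{ij}$ lie in $\Omega_\epsilon$.

Let $\mathcal D$ be a domain containing a compact real interval $K$. The *harmonic measure* of $K$ is the function that equals 1 on $K$, is bounded and harmonic on $\mathcal D\setminus K$, and has boundary values 1 on $K$ and 0 on $\partial\mathcal D$. For $0<\epsilon\le1$, let $\omega_\epsilon(\beta)$ be its value at $\beta\in[0,1)$ when $\mathcal D=\Omega_\epsilon$ and $K=[a,b]$. To compute it, put
$$X(w)=\cosh\left(\frac{\pi\,\operatorname{artanh}\sqrt w}{\arccos\lambda}\right),\qquad
\mu=\frac{X(a)}{X(b)},\qquad
\xi=\min\left\{\frac{X(\beta)}{X(a)},\,1,\,\frac{X(b)}{X(\beta)}\right\}.$$
Section A.2 shows that
$$\omega_\epsilon(\beta)=\frac{J(\xi)}{J(1)},\qquad J(\xi)=\int_0^\xi\frac{dy}{\sqrt{(1-y^2)(1-\mu^2y^2)}}.\tag{2}$$
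Thus $\omega_\epsilon(\beta)$ equals 1 on $[a,b]$ and lies strictly between 0 and 1 elsewhere in $[0,1)$.

## 4. INFERENCE

### 4.1 Estimators

Write $\|f\|_K$ for the supremum of $|f|$ on $K$, and $\|\kappa\|$ for the total variation norm of a signed measure.

*Lemma 1.* Let $\mathcal D$ be $\Omega_\epsilon$ with $\epsilon>0$, or a disc centered at 0. Let $\omega$ be the harmonic measure of a nondegenerate compact interval $K\subset\mathcal D$ at a real point $\beta\in\mathcal D$. For each $\tau\in(0,1]$ there is a nonzero signed measure $\kappa$ on $K$ such that
$$\|\kappa\|\le\tau^{\omega-1},\qquad\left|f(\beta)-\int f\,d\kappa\right|\le\tau^\omega\|f\|_{\mathcal D}$$
for every bounded analytic $f$ on $\mathcal D$ that is real on the real axis.

Let $\kappa_\phi$ and $\kappa_\psi$ be such measures for $\mathcal D=\Omega_\epsilon$, $K=[a,b]$, $\tau=N^{-1/2}$, and $\beta=\phi,\psi$. They do not depend on the population. In the first stage, draw the coverages $\alpha_i$ independently from
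$$\nu=(|\kappa_\phi|+|\kappa_\psi|)/M,\qquad M=\|\kappa_\phi\|+\|\kappa_\psi\|.$$
In the second stage, draw the treatments $Z_{ij}$ independently with probability $\alpha_i$. According to whether the escape probability refers to treatment $z$ or is marginal, put
$$W_i=\frac1{n_i}\sum_j\frac{(1-Y_{ij})I[Z_{ij}=z]}{\Pr(Z_{ij}=z\mid\alpha_i)}
\qquad\text{or}\qquad W_i=\frac1{n_i}\sum_j(1-Y_{ij}).\tag{3}$$
Let $W_{1i}$ and $W_{2i}$ correspond to $H_1$ and $H_2$ in (1), and define
$$V_i=\frac{d\kappa_\psi}{d\nu}(\alpha_i)\,W_{2i}-\frac{d\kappa_\phi}{d\nu}(\alpha_i)\,W_{1i},\qquad\widehat\Delta=\frac1N\sum_iV_i.$$

*Theorem 2.* Suppose Assumptions 1 and 2 hold with $\epsilon>0$, and let $\phi,\psi\in[0,1)$. Put $\omega=\min\{\omega_\epsilon(\phi),\omega_\epsilon(\psi)\}$. For every $N$ and all group sizes,
$$E(\widehat\Delta-\Delta)^2\le6\eta^{-1}N^{-\omega}.$$
Moreover, for $0<\gamma<1$, the interval
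$$\widehat\Delta\pm2N^{-\omega/2}\left\{1+\eta^{-1}\sqrt{2\log(2/\gamma)}\right\}$$
contains $\Delta$ with probability at least $1-\gamma$.

*Remark.* Lemma 1 is an existence statement, but any finite set of coverage levels has explicit weights with an explicit bias bound. Let $x_1,\ldots,x_L$ be the values of $X$ at the levels, and let $x=X(\beta)$ differ from them. Put $B(y)=\prod_l(y-x_l)/(y+x_l)$. Weighting $H$ at the $l$th level by
$$\frac{2xB(x)}{(x^2-x_l^2)B'(x_l)}\tag{4}$$
and summing gives $H(\beta)$ to within $|B(x)|$.

### 4.2 Lower Bounds

Theorem 2 uses nothing about epidemics beyond Theorem 1, and it uses only group averages. The next result shows that neither the remaining structure nor the individual data can improve the exponent. Define
$$R_N=\sup_{n_1,\ldots,n_N}\ \inf\ \sup\ E(\widehat\Delta-\Delta)^2.$$
The infimum is over all trials confined to $[a,b]$ and all estimators. The inner supremum is over populations satisfying Assumptions 1 and 2.

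*Theorem 3.* Let $0\le\epsilon<1$, and let $\Delta$ be any of the four effects.

(a) Suppose $\epsilon>0$ and $\phi,\psi\in[0,1)$, and let $\omega$ be as in Theorem 2. For every $\delta>0$ there is $c>0$ such that $R_N\ge cN^{-\omega-\delta}$ for all $N$.

(b) Suppose either that $\max(\phi,\psi)=1$, or that $\epsilon=0$ and at least one of $\phi,\psi$ lies outside $[a,b]$. Then $\inf_NR_N>0$.

*Corollary.* For $0<\epsilon<1$ and $\phi,\psi\in[0,1)$, each of the four effects has minimax risk
$$R_N=N^{-\min\{\omega_\epsilon(\phi),\,\omega_\epsilon(\psi)\}+o(1)}.$$

*Remark.* The two extreme strategies behave differently. With any positive outside risk, outcomes under no vaccination can be recovered from a trial in which every group is partly vaccinated. Outcomes under universal vaccination cannot be recovered uniformly in the group size, because the last few unvaccinated members may sustain transmission.

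### 4.3 Targeted Strategies

Suppose each individual has one of $p\ge2$ known types, such as an age class. A strategy is now a vector $\boldsymbol\pi$ of $p$ coverages, and the first stage assigns such a vector to each group. Fix $0<\bar\beta<1$ and an escape probability $H$. Measure the error of an estimated function $\widehat H$ by
$$\mathcal E=E\sup_{\boldsymbol\pi\in[0,\bar\beta]^p}|\widehat H(\boldsymbol\pi)-H(\boldsymbol\pi)|.$$

*Theorem 4.* Let $0<\epsilon<1$. There are positive constants $c,C,c',C',p_0$, depending only on $a,b,\bar\beta,\epsilon$, with the following properties.

(a) Some two-stage trial with all coverage vectors in $[a,b]^p$, and some estimator, have $\mathcal E\le CN^{-c/\log p}$ for all group sizes and all populations satisfying Assumptions 1 and 2.

(b) Suppose $p\ge p_0$ and $\log N\le\sqrt p$. For suitable group sizes and types, every trial and estimator have $\mathcal E\ge c'N^{-C'/\log p}$ for some such population. This holds even if coverage vectors may be chosen anywhere in $[0,1]^p$.

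For a fixed small error $\delta$ and large $p$, the number of groups required is therefore $p^{\Theta(\log(1/\delta))}$. Since the bound is uniform over strategies, it also applies to a strategy selected from the data, for instance under a limit on doses.

### 4.4 Individually Randomized Trials

The trial reanalyzed by Ali et al. (2005) did not randomize groups to coverage levels. Under Assumptions 1 and 2, chance variation in coverage can take the place of the first stage.

*Theorem 5.* Suppose Assumptions 1 and 2 hold with $\epsilon>0$. Suppose all groups have at most $n$ members, and everyone is vaccinated independently with the same probability $\alpha\in(0,1)$. For every strategy $\boldsymbol\pi$ with all $\pi_{ij}\le\bar\beta<1$, and every escape probability $H$, there is an estimator with
$$E\{\widehat H-H(\boldsymbol\pi)\}^2\le CN^{-c/\log(2n)},$$
where $c,C>0$ depend only on $\alpha,\bar\beta,\epsilon$.

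Fixed accuracy thus requires a number of groups polynomial in $n$. Under unrestricted interference, a coverage $\beta\ne\alpha$ requires exponentially many. The reason is that outcomes can be changed freely on assignments with treated fraction near $\beta$, and these assignments have exponentially small probability.

### 4.5 No Outside Risk

When $\epsilon=0$, Theorem 3(b) rules out extrapolation of the four effects. One can still ask whether an outbreak will be contained. For an integer $u\ge0$, let $P_u(\beta)$ be the probability, averaged over groups, that a group has at most $u$ cases under coverage $\beta$.

*Theorem 6.* Consider populations that satisfy Assumption 1 and in which vaccination does not hasten infection, meaning that $e_k(z')$ and $g_{kl}(t;z,z')$ are nondecreasing in $z'$. Assumption 2 is not imposed. For fixed $u$ and $\beta\in[0,1)$, the minimax risk for $P_u(\beta)$ over this class, defined as in Section 4.2, is $N^{-\omega_1(\beta)+o(1)}$. Here $\omega_1$ is given by (2) with $X(w)=(1+w)/(1-w)$.

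The complement $1-P_u(\beta)$ has the same risk. The chance of an outbreak exceeding $u$ cases at low coverage can therefore be estimated consistently from a trial run entirely at high coverage.

## 5. EXAMPLE

Table 1 evaluates (2) for the trial of Section 1.2.

Table 1. Exponent $\omega$ of the minimax mean squared error for a trial confined to 30%–50% coverage

| Estimand | $\beta=0$ | $\beta=.2$ | $\beta=.6$ | $\beta=2/3$ |
|---|---|---|---|---|
| Effects, $\epsilon=.05$ | .003 | .17 | .14 | .05 |
| Effects, $\epsilon=.20$ | .06 | .35 | .31 | .17 |
| $P_u(\beta)$, no outside risk assumed | .33 | .56 | .50 | .37 |

NOTE: "Effects" are the direct effect at $\beta$ and the comparisons of $\beta$ with a coverage in $[.3,.5]$.

Extrapolation is costly. With $\epsilon=.2$, halving the bound on the root mean squared error at 60% coverage takes about 80 times as many groups, compared with 4 times inside the tested range. As $\epsilon\to0$, (2) gives
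$$\log\{1/\omega_\epsilon(\beta)\}\sim\pi d/\sqrt{2\epsilon},$$
where $d>0$ is the distance from $\beta$ to $[a,b]$ on the scale $\operatorname{artanh}\sqrt\alpha$. A trial's useful reach beyond its tested range is thus of order $\sqrt\epsilon$.

For cholera, with risks of a few per 1,000, the exponent for the ministry's comparison is negligible. In that setting Theorem 3 is the relevant result: a precise projection for large groups must rest on assumptions beyond those made here. The exponents in the last row do not deteriorate for rare diseases, although the constants in the upper bound grow with $u$.

## 6. DISCUSSION

Causal inference with interference has usually required either that a strategy be tried or that its effect be obtained from a specified model. Contagion with a positive outside risk gives a third basis for inference. It yields polynomial rates at every coverage below 1, on every network, and the corollary to Theorem 3 gives the exponent exactly.

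The results have several limits. Assumption 2 requires a known floor on the outside risk of every unvaccinated person. With a fixed end of follow-up, that risk must act at the outset. The lower bounds use groups that are large relative to $N$, so faster rates may be available in small groups. The proof of Theorem 3(a) uses directed contacts and transmission delays. For completed outbreaks, or for symmetric contacts, Theorem 2 still holds, but we have not shown that its exponent is best. Adaptation to an unknown $\epsilon$ and interference between groups remain open.

## APPENDIX: PROOFS OF THEOREMS 1–6

### A.1 Proof of Theorem 1

Fix a group, a member $j$, and a treatment $z$ for $j$. Condition on $g$. Reveal the other treatments one at a time as follows, starting from the revealed set $Q=\{j\}$. Call $k\notin Q$ *eligible* if some chain from $k$ to $j$, with all its other members in $Q$, would arrive by time 1 were $k$ unvaccinated and the starting time 0. Reveal the treatment of the eligible member with the smallest index, and add that member to $Q$. Stop when no one is eligible. This defines a binary decision tree that depends only on $g$, $j$, and $z$.

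At a leaf, every chain that ends at $j$ and arrives by time 1 lies in $Q$. Otherwise, let $k$ be its last member outside $Q$. By Assumption 1, the part of the chain from $k$ onward arrives no later if $k$ is unvaccinated and starts at time 0. Then $k$ would be eligible, a contradiction.

Hence $\Pr\{Y_j(\mathbf z)=0\mid g\}$ has a common value $c_\ell$ for all $\mathbf z$ leading to leaf $\ell$. Let $A_0(\ell)$ and $A_1(\ell)$ be the unvaccinated and vaccinated members of $Q\setminus\{j\}$. If any unvaccinated $k\in Q$ has $e_k(0)=0$, then $j$ is infected. Assumption 2 gives $c_\ell\le\lambda^{|A_0(\ell)|+1-z}$. As an identity of polynomials,
$$1-\overline Y_j(z;\mathbf w)=E\sum_\ell c_\ell\prod_{k\in A_1(\ell)}w_k\prod_{k\in A_0(\ell)}(1-w_k).$$
Its modulus is at most
$$\lambda^{1-z}\,E\sum_\ell\prod_{k\in A_1(\ell)}|w_k|\prod_{k\in A_0(\ell)}\lambda|1-w_k|.$$
At every node, the two branch weights $|w_k|$ and $\lambda|1-w_k|$ sum to at most 1. By induction on the tree, the sum over leaves is at most 1. Thus $|1-\overline Y_j(z;\mathbf w)|\le\lambda^{1-z}$, and it follows that $|1-\overline Y_j(\mathbf w)|\le|w_j|+\lambda|1-w_j|\le1$. Averaging over members and groups completes the proof.

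### A.2 Proofs of (2), Lemma 1, and (4)

*Formula (2).* Each $w$ in the unit disc equals $\tanh^2t$ for a $t$ with $|\operatorname{Im}t|<\pi/4$, unique up to sign. We have
$$|w|+\lambda|1-w|=\frac{|\sinh t|^2+\lambda}{|\cosh t|^2},\qquad|\cosh t|^2-|\sinh t|^2=\cos(2\operatorname{Im}t).$$
So $w\in\Omega_\epsilon$ exactly when $|\operatorname{Im}t|<\tfrac12\arccos\lambda$. The function $\cosh$ maps the strip $|\operatorname{Im}s|<\pi/2$ onto the right half-plane, identifying only $s$ and $-s$. Hence $X$ maps $\Omega_\epsilon$ conformally onto that half-plane.

Write $x_a=X(a)$ and $x_b=X(b)$. The Schwarz–Christoffel integral $\int_0^x\{(x_a^2-y^2)(x_b^2-y^2)\}^{-1/2}dy$ maps the first quadrant onto a rectangle. The imaginary axis and $[x_a,x_b]$ go to its two vertical sides. Its real part, normalized and reflected in the real axis, is therefore the harmonic measure of $[x_a,x_b]$. This gives (2) for $\beta\le b$. The symmetry $x\mapsto x_ax_b/x$ gives it for $\beta>b$.

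The same formula applies in the unit disc, with $X(w)=(1+w)/(1-w)$. For $K=[-h,h]$ and a target $\rho\in(h,1)$, we have $J(\xi)\ge\xi\ge(1-\rho)/2$ and $\mu\le1-h$. Hence $J(1)\le\int_0^1\{y\max(y,h)\}^{-1/2}dy=2+\log(1/h)$. The harmonic measure, denoted $\omega(h,\rho)$, satisfies
$$\omega(h,\rho)\ge\frac{1-\rho}{4+2\log(1/h)}.\tag{A.1}$$

*Lemma 1.* If $\beta\in K$, take a point mass. Otherwise, the two-constants theorem (Ransford 1995, sec. 4.3) states that $|f(\beta)|\le\|f\|_K^\omega\|f\|_{\mathcal D}^{1-\omega}$. By the weighted arithmetic–geometric mean inequality,
$$|f(\beta)|\le\omega\tau^{\omega-1}\|f\|_K+(1-\omega)\tau^\omega\|f\|_{\mathcal D}.$$
Let $\mathcal F$ be the real vector space of functions in the lemma. By the Hahn–Banach theorem, the functional $(f|_K,f)\mapsto f(\beta)$ extends to all pairs $(f_1,f_2)\in C(K)\times\mathcal F$, with absolute value at most $\omega\tau^{\omega-1}\|f_1\|_K+(1-\omega)\tau^\omega\|f_2\|_{\mathcal D}$. On pairs $(f_1,0)$ it is integration against a signed measure $\kappa$ with $\|\kappa\|\le\tau^{\omega-1}$. Its value at $(0,f)$ is $f(\beta)-\int f\,d\kappa$, which gives the second bound. Taking $f=1$ shows that $\int d\kappa\ge\omega>0$.

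*Formula (4).* Put $f=H\circ X^{-1}$, which is bounded by 1 and continuous up to the imaginary axis. Apply the residue theorem in the right half-plane to $2xf(y)/\{(y^2-x^2)B(y)\}$. Since $|B|=1$ on the imaginary axis, the sum of the residues has modulus at most $(2\pi)^{-1}\int_{\mathbb R}2x(t^2+x^2)^{-1}dt=1$. The poles are $x,x_1,\ldots,x_L$. Multiplying by $B(x)$ gives the claim.

### A.3 Proof of Theorem 2

Given $\alpha_i$, each statistic in (3) is unbiased for the escape probability of group $i$ at $\alpha_i$. It lies in $[0,1/\eta]$, so its conditional second moment is at most $1/\eta$. Therefore
$$E\widehat\Delta=\int H_2\,d\kappa_\psi-\int H_1\,d\kappa_\phi.$$
By Theorem 1 and Lemma 1, the absolute bias is at most $2N^{-\omega/2}$, and $M\le2N^{(1-\omega)/2}$.

The absolute values of the two densities in $V_i$ sum to $M$. Thus $|V_i|\le M/\eta$ and $EV_i^2\le M^2/\eta$. The $V_i$ are independent, so the mean squared error is at most $4N^{-\omega}+4N^{-\omega}/\eta$. Since $\eta<1/2$, this is at most $6N^{-\omega}/\eta$. Hoeffding's inequality gives $|\widehat\Delta-E\widehat\Delta|\le(M/\eta)\sqrt{2\log(2/\gamma)/N}$ with probability at least $1-\gamma$, which yields the interval.

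### A.4 Proof of Theorem 3

We construct groups in which a few hidden members decide whether infection reaches the rest. We then show that differences between two such populations can reproduce, up to a constant factor, any function analytic near the closure of $\Omega_\epsilon$.

**Step 1: Switches.** For $0\le s\le m$, an $(m,s)$ *switch* has $m$ members, called relays, at positions $1,\ldots,m$, and an exit at position $m+1$. Vaccinated relays are never infected. Unvaccinated relays are infected at time 0 independently with probability $\epsilon$. Passage from position $k$ to position $l>k$ takes time
$$\frac{2(l-k)-1}{2m+1-s}.$$
A *fed* switch also has an outside source at position 0, active at time 0. The switch *fires* if infection reaches the exit by time 1, and is *silent* otherwise. For $m=0$, the fed switch always fires and the unfed switch never does.

A path from the source to the exit through $r$ relays takes time $(2m+1-r)/(2m+1-s)$, which is at most 1 exactly when $r\ge s$. If fewer than $s$ relays are unvaccinated, feeding therefore has no effect on firing. If at least $s$ are unvaccinated, the fed switch fires, and the unfed switch fires exactly when some relay is infected at time 0. At coverage $\alpha$, the silence probability of the unfed switch minus that of the fed switch is thus
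$$\sum_{r=s}^mb_{r,m-r}(\alpha),\qquad\text{where }b_{sv}(\alpha)=\binom{s+v}{s}\{\lambda(1-\alpha)\}^s\alpha^v.\tag{A.2}$$
Taking differences in $s$ shows that each $b_{sv}$ is a sum of at most two silence probabilities, minus a sum of at most two others.

To build a group of size $n$, draw a switch from a distribution with finite support, and give its relay positions to distinct members chosen at random. Write $h(\alpha)$ for the resulting silence probability. A member's *record* is the infection time if it is at most 1, and $\infty$ otherwise. Let $\mathcal T$ be a finite set containing $0$, $1$, $\infty$, and all possible relay records.

Nonrelays do not transmit. Each is infected at time 0 independently with probability $\epsilon$. In addition, each is independently a *listener* or a *bystander*, with equal probability. A listener receives infection at time 1 if the switch fires. A bystander receives infection from outside at a time uniform on $\mathcal T$.

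The transmission function from a relay to a listener equals 1 up to a cutoff and $\infty$ afterward. No transmission function depends on the sender's treatment. Hence Assumptions 1 and 2 hold. As $n\to\infty$, every escape probability tends to
$$\lambda h(\alpha)/2+\lambda/(2|\mathcal T|).\tag{A.3}$$
For the direct effect, we modify the construction so that vaccinated listeners do not receive infection from the switch. That effect then tends to $\lambda\{1-h(\psi)\}/2$.

**Step 2: The data reveal only whether the switch fired.** For later use, allow $p$ types with at least $\lfloor n/p\rfloor$ members each, and let each relay position specify a type. Given the state of the switch, nonrelay records are independent. Their law $P$ depends only on the state and the member's treatment, and it gives positive probability to every record a relay can have.

Define an *ideal group* as follows. Its treatments are assigned as in the trial. Its state is drawn independently of them, with silence probability $h$ at the assigned coverage. All $n$ records are then drawn from $P$. We claim that the total variation distance between the data of an actual group and of an ideal group tends to 0 as $n\to\infty$, uniformly in the coverage.

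To see this, condition on the treatments. With probability tending to 1, the treated fraction of each type is within $n^{-1/4}$ of its coverage. The relay treatments are then within $o(1)$ in total variation of independent draws at the assigned coverages, so the state has asymptotically the ideal law. Divide the members into cells by type and treatment. With probability tending to 1, no relay lies in a cell with fewer than $\sqrt n$ members.

Now condition also on the switch, its state, and the treatments and records of its relays, but not on their identities. Consider a cell with $n'\ge\sqrt n$ members and $m'$ relays, of which $m_y$ have record $y$. If $n_y$ members of the cell have record $y$, the likelihood ratio of actual to ideal records is
$$\frac{\prod_y(n_y)_{m_y}}{(n')_{m'}\prod_yP(y)^{m_y}},$$
where $(x)_r$ is the falling factorial. By the law of large numbers, this tends to 1 in probability under the ideal law. It has mean 1, so it tends to 1 in $L^1$. There are finitely many relay configurations, and the claim follows.

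Consider two populations, each consisting of identically distributed groups of this kind, with a common $\mathcal T$ and silence probabilities $h_0,h_1\in[1/4,3/4]$. By the chain rule, the Kullback–Leibler divergence between the two ideal trials is at most
$$\sum_iE_0\frac{\{h_1(\alpha_i)-h_0(\alpha_i)\}^2}{h_1(\alpha_i)\{1-h_1(\alpha_i)\}}\le6\sum_iE_0\{h_1(\alpha_i)-h_0(\alpha_i)\}^2,\tag{A.4}$$
where $E_0$ refers to the ideal trial under $h_0$. Suppose the right side is at most $1/8$. By Pinsker's inequality, the ideal trials are within $1/4$ in total variation. For fixed $N$ and large $n$, the actual trials are then within $1/2$, and the required $n$ does not depend on the trial. If an estimand differs by $d$ between the populations, every estimator therefore errs by at least $d/2$, with probability at least $1/4$, in one of them.

**Step 3: A nearly extremal analytic function.** Let $0<\epsilon\le1$, $\beta\in[0,1)$, and $\delta>0$. We claim that for some $\rho<1$ there is an analytic $F$ on $\Omega_\epsilon/\rho$, real on the real axis, with
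$$|F|\le1,\qquad q=\|F\|_{[a,b]}\in(0,1),\qquad|F(\beta)|\ge q^{\omega_\epsilon(\beta)+\delta}.\tag{A.5}$$
If $\beta\in[a,b]$, take $F=1/2$. Otherwise, work in the half-plane.

The harmonic measure of $[x_a,x_b]$ is continuous and superharmonic, is harmonic off that interval, and vanishes on the boundary. By the Riesz decomposition (Ransford 1995, secs. 3.7 and 4.5), it is the Green potential of a finite positive measure $\sigma$ on $[x_a,x_b]$. That is, it equals
$$\int G(x,y)\,d\sigma(y),\qquad G(x,y)=\log\left|\frac{x+y}{x-y}\right|.$$
Choose measures $\sigma_L\to\sigma$ weakly, each placing mass $\|\sigma\|/L$ at $L$ points $y_l$ of the interval. Put $B_L(x)=\prod_l(x-y_l)/(x+y_l)$. Then
$$-\frac{\|\sigma\|}{L}\log|B_L(x)|=\int G(x,y)\,d\sigma_L(y).$$

At $x=X(\beta)$, this converges to $\omega_\epsilon(\beta)$. Its minimum over $[x_a,x_b]$ has lower limit at least 1. Indeed, for fixed $T$, $\int\min(G,T)\,d\sigma_L$ converges uniformly there to $\int\min(G,T)\,d\sigma$. By Dini's theorem, the latter increases uniformly to 1 as $T\to\infty$.

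For large $L$, the function $B_L\circ X$ therefore satisfies (A.5) on $\Omega_\epsilon$, with the last inequality strict. By continuity, $F(w)=B_L\{X(\rho w)\}$ proves the claim for $\rho$ near 1.

**Step 4: Expansion in switches.** We claim that every bounded analytic $f$ on $\Omega_\epsilon/\rho$ that is real on the real axis satisfies
$$f(\alpha)=\sum_{s,v\ge0}c_{sv}b_{sv}(\alpha)\quad(0\le\alpha\le1),\qquad\sum_{s,v}|c_{sv}|\le C\sup|f|,\tag{A.6}$$
with real $c_{sv}$ and with $C$ depending only on $\epsilon$ and $\rho$.

Let $\Gamma$ be the boundary of $\Omega_\epsilon/\rho'$, where $\rho'=(1+\rho)/2$. Since $\Omega_\epsilon$ is convex and contains 0, $\Gamma$ surrounds its closure. So $D(w)=|w|+\lambda|1-w|\ge D_0>1$ on $\Gamma$. For $w\in\Gamma$, put
$$x=\frac{1-\bar w}{|1-w|D(w)},\qquad y=\frac{\bar w}{|w|D(w)}.$$
Then $|x|=|y|\le1/D_0$ and $\lambda(1-w)x+wy=1$. Consequently,
$$1-\lambda(1-\alpha)x-\alpha y=(w-\alpha)(y-\lambda x).$$
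Expanding a geometric series gives
$$\frac1{w-\alpha}=(y-\lambda x)\sum_{s,v\ge0}x^sy^vb_{sv}(\alpha).$$
Insert this in Cauchy's integral formula over $\Gamma$ and take real parts. The coefficients are bounded by a constant times $D_0^{-s-v}\sup|f|$, which proves (A.6).

**Step 5: Part (a).** Let $\beta$ be whichever of $\phi,\psi$ has harmonic measure $\omega$, and let $\beta'$ be the other. Take $F$ from (A.5), and let $L$ be the least integer with $q^L\le1/(4\sqrt N)$. Put
$$f(w)=(w-\beta')F(w)^L,$$
omitting the first factor for the direct effect. Then $\|f\|_{[a,b]}\le q^L$ and $|f(\beta)|\ge c_1N^{-(\omega+\delta)/2}$, with $c_1>0$ independent of $N$. The absolute coefficients in (A.6) sum to at most some $\Lambda\ge1$ independent of $N$.

Since $0\le b_{sv}\le1$ on $[0,1]$, the series can be truncated to a finite sum $\tilde f$ with uniform error at most $\min\{q^L,|f(\beta)|/4\}$. Use (A.2) to write $\tilde f/(4\Lambda)$ as a difference of two nonnegative combinations of silence probabilities, each of total weight at most $1/2$. In each combination, give weight $1/4$ to the switch that never fires and the remaining weight to the switch that always fires. This yields $h_0,h_1\in[1/4,3/4]$ with
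$$h_1-h_0=\tilde f/(4\Lambda).$$

On $[a,b]$, the difference is at most $1/(8\sqrt N)$ in absolute value, so (A.4) is less than $1/8$. By Step 1, for large $n$ the two values of $\Delta$ differ by at least $\lambda|f(\beta)|/(32\Lambda)$. Step 2 gives $R_N\ge cN^{-\omega-\delta}$.

**Step 6: Part (b).** If one of the coverages is $\beta=1$, use $b_{0v}(\alpha)=\alpha^v$ with $v$ large in place of $\tilde f$.

If $\epsilon=0$, let $\beta$ be one of the coverages lying outside $[a,b]$. The sum in (A.2) is now $\Pr\{\operatorname{Bin}(m,1-\alpha)\ge s\}$. As $m\to\infty$, it approximates a unit step at any chosen point of $(0,1)$, uniformly away from that point. It equals 1 when $s=0$. One such function, or a difference of two, is arbitrarily close to 1 at $\beta$ and to 0 on $[a,b]$ and at the other coverage, if there is one.

In both cases, Step 5 applies with $\Lambda=1$. The divergence (A.4) can be made arbitrarily small while the difference in $\Delta$ stays above a positive constant.

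### A.5 Proof of Theorem 4

(a) Put $x_0=\sqrt{x_ax_b}$ and $U(w)=\{X(w)-x_0\}/\{X(w)+x_0\}$. This maps $\Omega_\epsilon$ onto the unit disc and $[a,b]$ onto an interval $[-h_0,h_0]$. Choose $\rho\in(h_0,1)$ with $|U|\le\rho$ on $[0,\bar\beta]$. Apply $U$ to each coordinate. By Theorem 1, $H$ becomes an analytic function $\Phi$ bounded by 1 on the unit polydisc.

Let $h=\min\{h_0,1/(6p^{3/2})\}$. For each group, draw a transformed coverage vector $\mathbf U_i$ with independent arcsine-distributed coordinates on $[-h,h]$. Put $r=\lfloor\log N/(4\log3p)\rfloor$. Let $T_1,T_2,\ldots$ be the orthonormal product Chebyshev polynomials of total degree at most $r$. There are at most $(2p)^r$ of them, each bounded by $2^{r/2}$ on the cube $[-h,h]^p$. With $W_i$ as in (3), define
$$\widehat\Phi=\sum_l\left\{\frac1N\sum_iW_iT_l(\mathbf U_i)\right\}T_l.$$

The mean of $\widehat\Phi$ is the orthogonal projection $\Pi\Phi$ on these polynomials. Each estimated coefficient has variance at most $1/(\eta N)$. With suprema taken over the cube,
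$$E\sup|\widehat\Phi-\Pi\Phi|\le(3p)^r(\eta N)^{-1/2}\le\eta^{-1/2}N^{-1/4}.$$
By Cauchy's estimate along complex lines, the homogeneous Taylor term of $\Phi$ of degree $k$ is bounded by $h^k$ on the cube. So $\Phi$ is within $2h^{r+1}$ of a polynomial of degree $r$. By the Cauchy–Schwarz inequality, $\Pi$ has norm at most $(4p)^{r/2}$ in the supremum norm. Hence
$$\sup|\Phi-\Pi\Phi|\le4(4p)^{r/2}h^{r+1}\le2(3p)^{-r-1}\le2N^{-1/4}.$$

Take $\kappa$ from Lemma 1 for the unit disc, $K=[-h,h]$, target $\rho$, and $\tau=N^{-1/4}$. For $\mathbf u=U(\boldsymbol\pi)$, the function $\zeta\mapsto\Phi(\zeta\mathbf u/\rho)$ is bounded by 1 on the disc and equals $H(\boldsymbol\pi)$ at $\zeta=\rho$. For $\zeta\in K$, its argument lies in the cube. Therefore $\widehat H(\boldsymbol\pi)=\int\widehat\Phi(\zeta\mathbf u/\rho)\,d\kappa(\zeta)$ has
$$\mathcal E\le(3+\eta^{-1/2})N^{-\omega(h,\rho)/4}.$$
Now apply (A.1).

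(b) A fed $(r,1)$ switch whose relays have types $k_1,\ldots,k_r$ has silence probability $\pi_{k_1}\cdots\pi_{k_r}$. For $\mathbf s\in\{-1,1\}^p$, put
$$h_0(\boldsymbol\pi)=\frac14+\frac14\left(\frac1p\sum_k\pi_k\right)^r,\qquad
h_{\mathbf s}(\boldsymbol\pi)=h_0(\boldsymbol\pi)+\frac14\left(\frac1p\sum_ks_k\pi_k\right)^r.$$
In both functions, the monomials of degree $r$ have nonnegative coefficients summing to at most $1/2$. Both are therefore silence probabilities of random switches, with values in $[1/4,3/4]$.

Take $r=\lceil2\log(16N)/\log p\rceil$. If $p_0$ is large enough, then $2r\le\sqrt p$. For uniformly random $\mathbf s$ and any $\boldsymbol\pi\in[0,1]^p$,
$$E\left(\frac1p\sum_ks_k\pi_k\right)^{2r}\le\left(\frac{2r}p\right)^r\le\frac1{16N}.$$
The ideal trial under $h_0$ does not depend on $\mathbf s$. So the average over $\mathbf s$ of the right side of (A.4), with $h_1=h_{\mathbf s}$, is at most $6/256$.

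At least half of all sign vectors have $p/2$ or more positive entries. For one of these, the right side of (A.4) is below $1/8$. At $\pi_k=\bar\beta I[s_k=1]$, we have $h_{\mathbf s}-h_0\ge(\bar\beta/2)^r/4$. By (A.3) and Step 2, $\mathcal E$ is at least a constant times $(\bar\beta/2)^r$ in one of the two populations. This is at least $c'N^{-C'/\log p}$.

### A.6 Proof of Theorem 5

Define $U$ as in Section A.5, but with $x_0=X(\alpha)$. Choose $\rho\in[1/2,1)$ with $|U|\le\rho$ on $[0,\bar\beta]$, and put
$$\pi_{ij}(\zeta)=U^{-1}\{\zeta U(\pi_{ij})/\rho\}.$$
By Theorem 1, $H\{\boldsymbol\pi(\zeta)\}$ is analytic and bounded by 1 on the unit disc. It equals $H(\boldsymbol\pi)$ at $\zeta=\rho$. The Schwarz lemma gives $|\pi_{ij}(\zeta)-\alpha|\le2|\zeta|$.

Let $\eta_0=\min(\alpha,1-\alpha)$ and $h=\eta_0/(4\sqrt n)$. For real $|\zeta|\le h$, let $L_i(\zeta)$ be the likelihood ratio of the treatments in group $i$ under $\boldsymbol\pi(\zeta)$, relative to the trial. Then
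$$EL_i(\zeta)^2=\prod_j\left[1+\frac{\{\pi_{ij}(\zeta)-\alpha\}^2}{\alpha(1-\alpha)}\right]\le e^{1/4}.$$
Let $W_i(\zeta)$ be (3) computed with the probabilities $\pi_{ij}(\zeta)$, so that $0\le W_i(\zeta)\le2/\eta_0$. The average of $L_i(\zeta)W_i(\zeta)$ over groups is unbiased for $H\{\boldsymbol\pi(\zeta)\}$, with variance at most $6/(\eta_0^2N)$.

Integrate this average against the measure of Lemma 1 for the unit disc, $K=[-h,h]$, target $\rho$, and $\tau=N^{-1/2}$. The mean squared error is at most $(1+6/\eta_0^2)N^{-\omega(h,\rho)}$. Now apply (A.1).

### A.7 Proof of Theorem 6

*Upper bound.* Condition on $e$ and $g$ in one group, and reveal treatments starting from $Q=\emptyset$. Call $k\notin Q$ eligible if, were $k$ unvaccinated, some chain ending at $k$ with all its other members in $Q$ would arrive by time 1. Reveal eligible members one at a time until none remain.

Every revealed unvaccinated member is a case. At a leaf, every chain arriving by time 1 lies in $Q$. Otherwise its first member outside $Q$ would be eligible, because vaccination does not hasten infection. So the leaf determines the set of cases.

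A leaf with $s$ unvaccinated and $v$ vaccinated members has probability $(1-\alpha)^s\alpha^v$. It contributes to $P_u$ only if $s\le u$. For such a leaf and $|w|\le\rho<1$,
$$|1-w|^s|w|^v\le\{2/(1-\rho)\}^u(1-\rho)^s\rho^v.$$
Summing over leaves and averaging gives $|P_u(w)|\le\{2/(1-\rho)\}^u$.

Apply Lemma 1 in the disc of radius $\rho>\max(b,\beta)$. Argue as in Section A.3, with $W_i$ the indicator that group $i$ has at most $u$ cases. The risk is at most $C_{\rho,u}N^{-\omega'}$, where $\omega'$ is given by (2) with $X(w)=(\rho+w)/(\rho-w)$. As $\rho\to1$, $\omega'\to\omega_1(\beta)$.

*Lower bound.* Use a switch with $v$ relays, each infected at time 0 exactly when unvaccinated, that fires if any relay is infected. Its silence probability is $\alpha^v$. Include also a switch with no relays that always fires. When a switch fires, nonrelays are infected at time 0 independently with probability $1/2$. When it is silent, nobody is infected.

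These groups satisfy the assumptions of the theorem, and $P_u(\alpha)\to h(\alpha)$ as $n\to\infty$. In each state, every possible relay record is also possible for a nonrelay, so Step 2 of Section A.4 applies. Use Steps 3 and 4 on the unit disc $\Omega_1$, for which the only nonzero functions in (A.6) are $b_{0v}(\alpha)=\alpha^v$. The construction of Step 5, with $f=F^L$, gives two populations whose values of $P_u(\beta)$ differ by at least a constant times $N^{-\{\omega_1(\beta)+\delta\}/2}$, while (A.4) is below $1/8$. The risk is therefore at least $cN^{-\omega_1(\beta)-\delta}$ for every $\delta>0$.
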